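# THE SIZE OF THE PENALTY PARAMETER IN AN AUGMENTED LAGRANGIAN TRUST REGION METHOD WITH A BI-OBJECT STRATEGY

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bi-object trust region method of Kou, Chen, Dai and Han, the penalty parameter enters the trial step but not the acceptance tests. We ask how large it has to be. Consider exact Hessians near a minimizer with $m$ linearly independent constraint gradients at which second order sufficiency holds. We define an index $\rho\in\{1,\dots,m,\infty\}$ and prove that, for a large constant penalty $\sigma$, the worst limiting error over nearby starting points and initial violation bounds has exact order $\sigma^{-\rho}$. Hence a large constant penalty guarantees local convergence if and only if $\rho=\infty$. Otherwise the critical growth rate is $\chi^{-1/\rho}$, where $\chi$ is the KKT residual. Every value of $\rho$ occurs for a strictly convex quadratic program. Under boundedness and full rank assumptions, growth like $\chi^{-2}$ gives global convergence, this exponent is optimal, and $\sigma=1$ suffices if the Hessians are projected. On a class of quadratic programs, the original penalty rule with least norm feasibility steps grows doubly exponentially along a subsequence, from almost every starting point near the solution.

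*Mathematics subject classification:* 90C30, 90C55, 65K05

*Key words:* Augmented Lagrangian function; Bi-object strategy; Penalty parameter; Steering rule; Local convergence.

## 1. Introduction

A main reason for using the augmented Lagrangian (AL) function is that a finite penalty parameter can deliver arbitrary accuracy. For the method of multipliers, bounds on this parameter were proved under second order conditions by Conn, Gould and Toint [3] and by Fernández and Solodov [7]. Recently Liu et al. [13] obtained a complexity bound for a linearized AL method with a fixed penalty.

Niu and Yuan [14] and Wang and Yuan [17] minimize a quadratic model of the AL function in a trust region, and judge the step by the AL function itself. Kou, Chen, Dai and Han [12] use this subproblem with least squares multipliers, but judge the step by the bi-object strategy of [2], which is related to filters [8] and funnels [9]. Their penalty parameter is reset at every iteration and then raised by steering rules of the kind introduced in [1]. They state that it does not tend to infinity, so that overflow is avoided, but they prove no bound.

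Since this method has no merit function to be made exact, it is natural to ask how much penalty it needs. Consider the problem

$$\min\ z^2+zy+y\qquad \text{s.t.}\quad y=0. \tag{1.1}$$

From a feasible point $(z,0)$ with small $z>0$, the AL model with penalty $\sigma\ge1$ proposes the point $\frac{z}{\sigma-1/2}(-\frac12,1)$. The objective falls by about $z^2$ through the tangential move and rises by about $z/\sigma$ through the normal move. Unless $\sigma$ is at least of order $1/z$, the method discards this step in favour of a feasibility step, which is zero.

We shall determine the extent of this effect for general problems. To do so, we leave the penalty $\sigma_k$ free at each iteration. Let $\chi_k$ denote the KKT residual.

- Near a nondegenerate minimizer, with exact Hessians and penalties above a fixed threshold, the critical growth rate is $\sigma_k\asymp\chi_k^{-1/\rho}$ for an explicit index $\rho\in\{1,\dots,m,\infty\}$ (Corollary 5.1). We have $\rho=1$ unless the minimizer is a critical point of the squared multiplier norm on the feasible set. When $\rho=1$, a constant penalty guarantees only the accuracy $1/\sigma$ of the plain quadratic penalty method.
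- For bounded iterates and Hessians and uniformly independent constraint gradients, penalties above a threshold and above a large multiple of $\chi_k^{-2}$ give global convergence without steering. The exponent 2 cannot be lowered. With projected Hessians, $\sigma_k\equiv1$ is enough (Corollary 4.1, Example 6.2).
- On a class of quadratic programs containing (1.1), and from almost every nearby starting point, every rule that keeps the model uniformly convex either stalls or has doubly exponential growth along a subsequence. The rule of [12] does the latter on (1.1), so its penalty is unbounded (Theorem 6.1).

Steering for AL methods was developed by Curtis, Jiang and Robinson [6], and its effect on the penalty was studied numerically in [5]. Newton steps with least squares multipliers go back at least to Tapia [16], and Goyens and Feppon [10] identify their first order counterpart with the landing method. These works do not combine the AL step with a switching test on the objective, which causes the effect above. To our knowledge, the penalty required by this combination has not been determined before. The index $\rho$ adapts the relative degree of a transfer function [11].

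Section 2 states the algorithm, and Section 3 shows that it is well defined. Global convergence is treated in Section 4 and the sharp local result in Section 5. Section 6 examines the steering rule and gives examples.

## 2. The Algorithm

We study the problem

$$\min\ f(x)\qquad\text{s.t.}\quad c(x)=0, \tag{2.1}$$

where $f:R^n\to R$, $c:R^n\to R^m$ and $1\le m<n$. Write $g=\nabla f$, $A=\nabla c\in R^{n\times m}$, $v=\frac12\|c\|^2$ and $L(x,\lambda)=f(x)-\lambda^Tc(x)$. Where $A$ has full column rank, put

$$M=(A^TA)^{-1},\quad W=AM,\quad P=I-WA^T,\quad \lambda=W^Tg,\quad p=Pg,\quad \chi=\|p\|+\|c\|.$$

Thus $\lambda$ is the least squares multiplier and $p=g-A\lambda$. A subscript $k$ indicates evaluation at $x_k$.

Let $m_k(d)=\frac12\|c_k+A_k^Td\|^2$ and let $B_k$ be symmetric. The *trial step* $d$ is a global solution of

$$\min\ q_k(d)=p_k^Td+\tfrac12d^TB_kd+\sigma_km_k(d)\qquad\text{s.t.}\quad\|d\|\le\Delta. \tag{2.2}$$

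The *feasibility step* $d^\infty$ is the least norm solution of

$$\min\ m_k(d)\qquad\text{s.t.}\quad \|d\|\le\Delta^c:=\kappa_n\min\{1,\Delta^\mu\}\Delta. \tag{2.3}$$

Set $pred^f=-g_k^Td-\frac12d^TB_kd$ and $pred^c=m_k(0)-m_k(d^\infty)$. The tests of [12] are

$$pred^f\ge\delta v_k^\gamma, \tag{2.4}$$

$$f_k-f(x_k+d)\ge\eta^fpred^f, \tag{2.5}$$

$$v(x_k+d)\le v_k^{\max}, \tag{2.6}$$

$$v_k-v(x_k+d^\infty)\ge\eta^cpred^c. \tag{2.7}$$

After a feasibility step, the bound on the violation becomes

$$v_{k+1}^{\max}=\max\{\beta_1v_k^{\max},\ v_{k+1}+\beta_2(v_k-v_{k+1})\}. \tag{2.8}$$

**Algorithm 2.1.**

*Initialization.* Choose $x_0$, a positive $v_0^{\max}\ge v(x_0)$, $\delta>0$, $\gamma>1$, $0<\Delta_{\min}<\Delta_{\max}$ and $\kappa_n,\mu,\eta^f,\eta^c,\gamma_1,\beta_1,\beta_2\in(0,1)$. Set $k=0$.

1. If $\chi_k=0$, stop. Otherwise choose $B_k$, $\sigma_k>0$ and $\Delta\in[\Delta_{\min},\Delta_{\max}]$.
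2. Compute $d$. If (2.4) fails, go to Step 4.
3. If (2.5) and (2.6) hold, set $x_{k+1}=x_k+d$ and $v_{k+1}^{\max}=v_k^{\max}$, increase $k$ and go to Step 1 (an *$f$-type* iteration). Otherwise go to Step 5.
4. If $c_k=0$, stop (a *stall*). Otherwise compute $d^\infty$. If (2.7) holds, set $x_{k+1}=x_k+d^\infty$, apply (2.8), increase $k$ and go to Step 1 (a *$c$-type* iteration).
5. Replace $\Delta$ by $\gamma_1\Delta$ and go to Step 2.

**Remark 2.1.** In [12], $v_0^{\max}=\max\{1,v_0\}$, and no particular solution of (2.3) is specified. The penalty starts from a given value when $k=0$ and from $\|\lambda_k\|_\infty+1$ afterwards. It is multiplied by 10 until

$$m_k(0)-m_k(d)\ge\epsilon_1pred^c,\qquad q_k(0)-q_k(d)\ge\epsilon_2\sigma_kpred^c, \tag{2.9}$$

where $0<\epsilon_2<\epsilon_1<1$. If $c_k=0$, the first condition is replaced by $pred^f>0$. The conditions are checked again after each radius reduction. With least norm feasibility steps, an iteration of [12] that does not reduce the radius is therefore an iteration of Algorithm 2.1.

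**Remark 2.2.** A stall records that the feasibility step would be zero. If the algorithm stops, we regard $\{x_k\}$ and $\{\sigma_k\}$ as constant from then on, and "all large $k$" refers to the last iteration.

## 3. Well Definedness

Besides the reduced Hessian, two further blocks of $B=B_k$ will be needed. Put

$$H=PBP,\qquad E=PBW,\qquad N=W^TBW.$$

The following hypotheses are in force in Sections 3 and 4.

**Assumption A**

A1. $f$ and $c$ are twice continuously differentiable on $R^n$.

A2. The iterates lie in a compact set $\Omega$ on which $A(x)$ has full column rank.

A3. $\|B_k\|\le M_B$ for all $k$.

A4. $\sigma_k\ge\max\{1,4\|N_k\|\}$ for all $k$.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $f,c,\Omega,M_B$ and the fixed parameters, and not on $k,\sigma_k,\Delta$ or $v_0^{\max}$. The same applies to $O(\cdot)$ and to $\asymp$, which denotes two-sided bounds. We often omit the index $k$.

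We use two standard facts [4, Chapters 6 and 7]. First, $d$ minimizes $b^Td+\frac12d^TQd$ over $\|d\|\le\Delta$ if and only if it is feasible and, for some $\nu\ge0$,

$$(Q+\nu I)d=-b,\qquad Q+\nu I\succeq0,\qquad \nu(\Delta-\|d\|)=0.$$

Second, the resulting decrease is at least $\frac12\|b\|\min\{\Delta,\|b\|/(1+\|Q\|)\}$. For (2.2), the first fact gives

$$(B+\sigma AA^T+\nu I)d=-p-\sigma Ac. \tag{3.1}$$

Given a trial step $d$ with multiplier $\nu$, define

$$t=Pd,\qquad a=\frac{\sigma}{\sigma+\nu},\qquad D=\sigma I+N+\nu M,\qquad w=ED^{-1}\lambda,$$

$$s_c=-\sigma D^{-1}c,\qquad s_t=-D^{-1}E^Tt,\qquad \hat p=p+Es_c,\qquad \hat H=H-ED^{-1}E^T.$$

By A2 and A4, $D\succeq\frac34\sigma I$ and all eigenvalues of $D$ are $\asymp\sigma+\nu$.

**Lemma 3.1.** *Every trial step satisfies*

$$A^Td=s_c+s_t,\qquad p+PBd=-\nu t,\qquad(\hat H+\nu I)t=-\hat p, \tag{3.2}$$

$$\|s_c\|\le Ca\|c\|,\qquad \|t\|\le\|d\|\le C(\|t\|+a\|c\|),\qquad\|\hat p\|\le C(1+\nu)\|t\|, \tag{3.3}$$

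$$\|c(x+d)\|\le(1-\kappa a)\|c\|+Ca\|t\|/\sigma+C\|d\|^2, \tag{3.4}$$

$$pred^f=w^Tt-p^Tt-\lambda^Ts_c-\tfrac12d^TBd, \tag{3.5}$$

$$pred^f\ge\kappa\|\hat p\|\min\{\|t\|,\|\hat p\|\}-\|w\|\|t\|-Ca\|c\|. \tag{3.6}$$

*Proof.* We have $d=t+WA^Td$. Multiplying (3.1) by $W^T$ gives $E^Tt+DA^Td=-\sigma c$, and multiplying it by $P$ gives $PBd+\nu t=-p$. These two equations imply (3.2).

Since $\|D^{-1}\|\le Ca/\sigma$, we obtain $\|\hat H\|\le C$, $\|s_t\|\le Ca\|t\|/\sigma$ and (3.3). The eigenvalues of $\sigma D^{-1}$ lie in $[\kappa a,4/3]$, where we may take $\kappa\le2/3$. Hence $\|c+s_c\|\le(1-\kappa a)\|c\|$, and (3.4) follows from Taylor's theorem. Identity (3.5) follows from $g=p+A\lambda$ and $\lambda^Ts_t=-w^Tt$.

For $t'$ in the range of $P$, put $d'=t'-WD^{-1}E^Tt'$. Direct expansion gives

$$d'^T(B+\sigma AA^T+\nu I)d'=t'^T(\hat H+\nu I)t'.$$

As $\hat H=P\hat HP$, this shows that $\hat H+\nu I\succeq0$. So $t$ minimizes $\hat p^Tt'+\frac12t'^T\hat Ht'$ over $\|t'\|\le\|t\|$, and

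$$-\hat p^Tt-\tfrac12t^T\hat Ht\ge\kappa\|\hat p\|\min\{\|t\|,\|\hat p\|\}.$$

Taking $t'=t$ in the expansion and using $\|d'\|\ge\|t\|$ gives $d'^TBd'\le t^T\hat Ht$. Now $d=d'+Ws_c$, and $d$ and $s_c$ are bounded. Therefore $d^TBd\le t^T\hat Ht+C\|s_c\|$ and $|(p-\hat p)^Tt|\le C\|s_c\|$. Substitution in (3.5) proves (3.6). □

**Lemma 3.2.** *If $c\ne0$, then $\|d^\infty\|=\min\{\Delta^c,\|Wc\|\}$ and $pred^c\ge\kappa\|c\|\|d^\infty\|$. There is $r_0>0$ such that, whenever $\|d^\infty\|\le r_0$, test (2.7) holds and*

$$\|c(x+d^\infty)\|\le\|c\|-\kappa\|d^\infty\|. \tag{3.7}$$

*Proof.* The least norm zero of $m_k$ is $-Wc$, which gives the first assertion. Comparing $d^\infty$ with the positive multiple of $-Wc$ of the same length yields

$$\|c+A^Td^\infty\|\le\|c\|-\|d^\infty\|/\|W\|.$$

This implies the bound on $pred^c$. The rest follows from $c(x+d^\infty)=c+A^Td^\infty+O(\|d^\infty\|^2)$, which also gives $|v(x+d^\infty)-m_k(d^\infty)|\le C\|c\|\|d^\infty\|^2$. □

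In particular, $c$-type iterations decrease $v$. By induction, $v_k\le v_k^{\max}$, and $\{v_k^{\max}\}$ is positive and nonincreasing.

**Lemma 3.3.** *Each iteration reduces the radius only finitely often.*

*Proof.* Suppose that $\Delta\to0$. If $c\ne0$, then (2.4) eventually fails because $pred^f\le C\Delta$, while (2.7) holds by Lemma 3.2.

If $c=0$, then $\hat p=p\ne0$, and (3.3) forces $\nu\to\infty$. Thus $w\to0$ and eventually $\Delta=\|d\|\le C\|t\|$. By (3.6), $pred^f\ge\kappa\|p\|\Delta$ for small $\Delta$. The actual reduction differs from $pred^f$ by $O(\Delta^2)$, and $v(x+d)\to0$. Hence (2.4)–(2.6) hold. In both cases the iteration ends, a contradiction. □

## 4. Global Convergence

Let $\mathcal C$ be the set of indices of the $c$-type iterations. The first lemma adapts the feasibility arguments of [12].

**Lemma 4.1.** *We have $c_k\to0$.*

*Proof.* This is clear if the algorithm stops. If it does not and $|\mathcal C|<\infty$, then eventually $f_k-f_{k+1}\ge\eta^f\delta v_k^\gamma$, so $v_k\to0$.

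Let $|\mathcal C|=\infty$ and suppose that $v_k^{\max}\to\bar v>0$. For large $k\in\mathcal C$ we have $\beta_1v_k^{\max}<\bar v$, and so

$$v_{k+1}^{\max}=v_k-(1-\beta_2)(v_k-v_{k+1}).$$

Hence $v_k\ge\bar v$ for these $k$, and $v_k-v_{k+1}\to0$ along $\mathcal C$. On the other hand, when $v_k\ge\bar v$, every radius below a fixed positive number fails (2.4) and passes (2.7). The final radii of these iterations are therefore bounded away from zero. By Lemma 3.2 so are the differences $v_k-v_{k+1}$, a contradiction. □

The term $w^Tt$ in (3.5) is the predicted effect on $f$ of the normal displacement that the tangential step induces. We measure it by

$$\omega_k=\sup_{\nu\ge0}\|E_k(\sigma_kI+N_k+\nu M_k)^{-1}\lambda_k\|.$$

**Theorem 4.1.** *Under Assumption A there is $\theta>0$, independent of $v_0^{\max}$ and of the penalties, with the following property. Suppose that for all large $k$ every trial step of iteration $k$ satisfies*

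$$\omega_k\max\{\chi_k,\|d\|\}\le\theta\chi_k^2. \tag{4.1}$$

*If the algorithm stops, it stops at a KKT point. Otherwise $\chi_k\to0$ when $|\mathcal C|<\infty$, and $\chi_k\to0$ along $\mathcal C$ when $|\mathcal C|=\infty$.*

*Proof.* Condition (4.1) implies $\|w\|\|t\|\le\theta\chi\min\{\|t\|,\chi\}$. If $\|c\|/\chi$ is small enough, then $\|\hat p\|\ge\chi/2$. For a suitable $\theta$, (3.6) then gives

$$pred^f\ge\theta\chi\min\{\|t\|,\chi\}-Ca\|c\|. \tag{4.2}$$

This excludes a stall, so we may assume that the run is infinite.

Fix $\varepsilon>0$ and consider large $k$ with $\chi_k\ge\varepsilon$. By Lemma 4.1, (4.2) applies. From here on, constants may depend on $\varepsilon$ and $v_0^{\max}$. As in filter analyses [8], we exhibit an interval of radii in which the step is accepted.

If $\nu>0$, then $\|d\|=\Delta$. If $\nu=0$, then $\|d\|\ge\kappa$ by (3.3). In both cases $\|d\|\ge\kappa\Delta$. Also, (3.3) gives $1/(1+\nu)\le C\Delta$, so $a\le\min\{1,C\sigma\Delta\}$. From (4.2) and (3.3) we obtain

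$$pred^f\ge\Delta\left(\kappa_1-C\|c\|\min\{\sigma,1/\Delta\}\right) \tag{4.3}$$

for some $\kappa_1>0$.

Put $h=\sqrt{2v_k^{\max}}\ge\|c\|$. Multiplying (3.1) by $d^T$ shows that $\nu\le C(1+\sigma\|c\|)/\Delta$, whence $1/a\le1+C(1/\sigma+h)/\Delta$. Thus (3.4) yields

$$\|c(x+d)\|\le h-a\left(\kappa h-C(\Delta/\sigma+\Delta^2+\Delta h)\right).$$

Let $\bar\Delta=\kappa_2\min\{\sigma h,\sqrt h\}$. Since $h$ is bounded above, we can fix $\kappa_2>0$ so small that:

- $\bar\Delta\le\Delta_{\min}$;
- (2.6) holds whenever $\Delta\le\bar\Delta$;
- (2.5) holds whenever $\Delta\le\bar\Delta$ and $pred^f\ge\kappa_1\Delta/2$.

Now let $\Delta\ge\gamma_1\bar\Delta$. Then $\Delta\ge\kappa h$. Distinguishing $\sigma\le h^{-1/2}$ from $\sigma>h^{-1/2}$, we find

$$\|c\|\min\{\sigma,1/\Delta\}\le C\|c\|/\sqrt h\le C\sqrt{\|c\|}.$$

For large $k$, (4.3) and Lemma 4.1 therefore give $pred^f\ge\kappa_1\Delta/2\ge\kappa\|c\|\ge\delta v^\gamma$.

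So (2.4) holds for all radii $\Delta\ge\gamma_1\bar\Delta$, and any radius in $[\gamma_1\bar\Delta,\bar\Delta]$ is successful. The iteration is thus of $f$-type, with

$$f_k-f_{k+1}\ge\kappa\sqrt{v_k^{\max}}.$$

If $|\mathcal C|=\infty$, it follows that $\chi_k<\varepsilon$ for all large $k\in\mathcal C$. If $|\mathcal C|<\infty$, then eventually $v_k^{\max}$ is constant and $f_k$ is nonincreasing. Since $f$ is bounded on $\Omega$, the inequality $\chi_k\ge\varepsilon$ can hold only finitely often. □

**Corollary 4.1.** *Under Assumption A, the conclusions of Theorem 4.1 hold in each of the following cases:*

*(i) $\sigma_k\ge K\chi_k^{-2}$ for a sufficiently large constant $K$;*

*(ii) $B_k=P_kB_kP_k$ and $\sigma_k\equiv1$.*

*Proof.* In case (i), use $\omega_k\le C/\sigma_k$ and $\max\{\chi_k,\|d\|\}\le C$. In case (ii), $E_k=0$ and $N_k=0$, so $\omega_k=0$ and A4 is automatic. □

The matrices in (ii) are two-sided projected Hessians, as in [15].

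## 5. The Necessary and Sufficient Penalty

**Assumption B**

B1. $f$ and $c$ are three times continuously differentiable.

B2. $x^*$ is a KKT point, $A(x^*)$ has full column rank, and $\nabla^2_{xx}L(x^*,\lambda(x^*))$ is positive definite on the null space of $A(x^*)^T$.

B3. $B_k=\nabla_{xx}^2L(x_k,\lambda_k)$ for all $k$.

A subscript $*$ indicates evaluation at $x^*$. Differentiating the identities $p=P\nabla_xL(x,\lambda_*)$ and $\lambda-\lambda_*=W^T\nabla_xL(x,\lambda_*)$ gives

$$p'(x^*)=P_*B_*,\qquad\lambda'(x^*)=W_*^TB_*. \tag{5.1}$$

By B2, the map $e\mapsto(P_*B_*e,A_*^Te)$ is injective. We take for $\Omega$ a small closed ball around $x^*$, on which $A$ has full rank and $\chi(x)\asymp\|x-x^*\|$. We consider only penalties $\sigma\ge\max\{1,4\max_\Omega\|N\|\}$.

For $\zeta\ge0$ and $j\ge1$, define

$$R(\zeta)=(I+\zeta M_*)^{-1},\qquad w_j(\zeta)=E_*\big(-R(\zeta)N_*\big)^{j-1}R(\zeta)\lambda_*.$$

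**Definition 5.1.** The *penalty index* $\rho$ of $x^*$ is the least $j$ such that $w_j$ is not identically zero. If there is no such $j$, we put $\rho=\infty$ and read all terms containing $\sigma^{-\rho}$ as zero.

By the Cayley–Hamilton theorem, $\rho\le m$ or $\rho=\infty$. By (5.1),

$$w_1(0)=\tfrac12P_*\nabla\big(\|\lambda\|^2\big)(x^*).$$

So $\rho=1$ and $w_\rho(0)\neq0$, unless $x^*$ is a critical point of $\|\lambda(x)\|^2$ on the feasible set.

**Lemma 5.1.** *For $x\in\Omega$ and all $\nu\ge0$,*

$$\|w-\sigma^{-\rho}w_\rho(\nu/\sigma)\|\le C(\sigma^{-\rho-1}+\chi/\sigma).$$

*In particular, $\omega_k\le C(\sigma_k^{-\rho}+\chi_k/\sigma_k)$.*

*Proof.* Since $\|R(\zeta)\|\le1$ and $\|N_*\|\le\sigma/4$, the Neumann series gives

$$E_*D_*^{-1}\lambda_*=\sum_{j\ge1}\sigma^{-j}w_j(\nu/\sigma)=\sigma^{-\rho}w_\rho(\nu/\sigma)+O(\sigma^{-\rho-1}),$$

uniformly in $\nu$, and $w_\rho$ is bounded. The functions $E,N,M,\lambda$ are Lipschitz on $\Omega$. Hence

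$$\|D^{-1}-D_*^{-1}\|\le C\frac{(1+\nu)\chi}{(\sigma+\nu)^2}\le C\frac{\chi}{\sigma},$$

and $\|w-E_*D_*^{-1}\lambda_*\|\le C\chi/\sigma$. □

**Lemma 5.2.** *There are $\hat\sigma$ and arbitrarily small open neighbourhoods $U$ of $x^*$ with the following properties. For $x\in U$ and $\sigma\ge\hat\sigma$, every feasibility step satisfies (2.7) and (3.7), and every trial step satisfies*

$$t^T\hat Ht\ge\kappa\|t\|^2,\qquad\|t\|\asymp\frac{\|\hat p\|}{1+\nu},\qquad\|d\|\le C\chi. \tag{5.2}$$

*Every run with $x_0\in U$ and all $\sigma_k\ge\hat\sigma$ stays in $U$ and converges to a feasible point.*

*Proof.* The assertion on feasibility steps follows from Lemma 3.2. Since $\hat H=H+O(1/\sigma)$, (5.2) follows from B2, (3.2) and (3.3).

Let $V=\|p\|+\tau\|c\|$, with $\tau>0$ to be chosen. By (5.1), (3.2) and (5.2),

$$\|p(x+d)\|\le\nu\|t\|+C\chi\|d\|,\qquad(\nu+\kappa)\|t\|\le\|\hat p\|\le\|p\|+Ca\|c\|.$$

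Together with (3.4), this gives

$$V(x+d)-V(x)\le-(\kappa-C\tau/\sigma)\|t\|-(\kappa\tau-C)a\|c\|+C(1+\tau)\chi\|d\|.$$

For a feasibility step, (3.7) gives

$$V(x+d^\infty)-V(x)\le-(\kappa\tau-C)\|d^\infty\|.$$

Choose first $\tau$ large, then $\hat\sigma$ large, and then $U=\{x\in\operatorname{int}\Omega:V(x)<r\}$ with $r$ small. By (3.3),

$$V_k-V_{k+1}\ge\kappa\|x_{k+1}-x_k\|.$$

Since the steps are $O(\chi_k)$, the iterates remain in $U$. Their path has finite length, so they converge. The limit is feasible by Lemma 4.1. □

**Theorem 5.1.** *Under Assumption B there are constants $\hat\sigma,C_1$ and a neighbourhood $U$ of $x^*$ such that every run with $x_0\in U$ and all $\sigma_k\ge\hat\sigma$ converges to a feasible point $\bar x$ with*

$$\chi(\bar x)\le C_1\Big(\liminf_{k\to\infty}\sigma_k\Big)^{-\rho}. \tag{5.3}$$

*This holds for every admissible $v_0^{\max}$.*

*Proof.* By Lemmas 5.1 and 5.2, the left side of (4.1) is at most $C_2(\sigma_k^{-\rho}+\chi_k/\sigma_k)\chi_k$. Put $C_1=2C_2/\theta$ and enlarge $\hat\sigma$ so that $\hat\sigma\ge C_1$. If (5.3) failed, then $\chi(\bar x)>0$ and $\chi_k>C_1\sigma_k^{-\rho}$ for all large $k$. So (4.1) would hold, and Theorem 4.1 would give $\chi(\bar x)=0$, a contradiction. □

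The next theorem shows that no rule for choosing large penalties can improve the exponent in (5.3).

**Theorem 5.2.** *Let Assumption B hold and let $\rho<\infty$. There are $\check\sigma\ge\hat\sigma$ and $\beta>0$ such that, for each $0<\varepsilon\le\beta\check\sigma^{-\rho}$, there is a nonempty open set $T_\varepsilon\subset U$ with the following property. Let $x_0\in T_\varepsilon$ and $v_0^{\max}=\varepsilon^6/2$. As long as*

$$\check\sigma\le\sigma_k\le(\beta/\varepsilon)^{1/\rho}, \tag{5.4}$$

*no iteration is of $f$-type, and $x_0$ and all iterates produced satisfy $\varepsilon/2\le\chi\le2\varepsilon$. If $w_\rho(0)\ne0$, the same is true for every admissible $v_0^{\max}$.*

*Proof.* The function $w_\rho$ is rational and nonzero, so $w_\rho(\zeta)=\zeta^i(u_0+O(\zeta))$ for some $i\ge0$ and $u_0\ne0$. The unit vector $u=u_0/\|u_0\|$ lies in the range of $E_*$. Fix $\zeta_1\in(0,1]$ such that $u^Tw_\rho>0$ on $(0,\zeta_1]$. Let $e$ be the vector in the range of $P_*$ with $H_*e=u$, and set

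$$T_\varepsilon=\{x:\ \|x-x^*-\varepsilon e\|<\beta\varepsilon,\ \ \|c(x)\|<\varepsilon^3\}.$$

Define $T'_\varepsilon$ likewise, with $2\beta\varepsilon$ in place of $\beta\varepsilon$.

We take $\beta$ and $1/\check\sigma$ small. The constants below do not depend on them, nor on $\varepsilon$. Note that $\varepsilon\le\beta/\check\sigma$, so $T'_\varepsilon\subset U$. Since $e$ is tangent to the feasible set, there is a feasible point within $C\varepsilon^2$ of $x^*+\varepsilon e$. Hence $T_\varepsilon$ is nonempty.

Consider an iteration at $x\in T'_\varepsilon$ with $\sigma$ as in (5.4). We claim that (2.4) fails before any trial step is accepted.

By (5.1), both $p$ and $\hat p$ have the form $\varepsilon(u+O(\beta))$. Thus $\varepsilon/2\le\chi\le2\varepsilon$. From (5.2) and $-\hat p^Tt\ge(\kappa+\nu)\|t\|^2$ we get

$$\|t\|\asymp\frac{\varepsilon}{1+\nu},\qquad u^Tt\le-\kappa\|t\|. \tag{5.5}$$

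Call a trial step *early* if $\nu\le\zeta_1\sigma$. For such a step $\|t\|\ge\kappa\varepsilon/\sigma$. Since $\varepsilon\le\beta\sigma^{-\rho}$, we have $\varepsilon^3\le C\beta^2\sigma^{1-2\rho}\|t\|$. With (3.3) and (5.5), this yields

$$\varepsilon^3+\|d\|^2+\|p\|\|t\|\le C\beta\sigma^{-\rho}\|t\|. \tag{5.6}$$

By (3.5) and Lemma 5.1, every early step therefore satisfies

$$\sigma^\rho\,pred^f\le w_\rho(\nu/\sigma)^Tt+C(\beta+1/\sigma)\|t\|. \tag{5.7}$$

The first trial step has $\nu=0$, because $\|d\|\le C\varepsilon<\Delta_{\min}$. We distinguish two cases.

(1) $w_\rho(0)\ne0$. Then $w_\rho(0)=\|u_0\|u$, and (5.5) and (5.7) give $pred^f<0$ at the first trial. The claim holds whatever the value of $v_k^{\max}$.

(2) $w_\rho(0)=0$. Here $v_k^{\max}\le\varepsilon^6/2$. Since $u$ is in the range of $E_*$ and $E=E_*+O(\varepsilon)$, (5.5) implies $\|E^Tt\|\ge\kappa\|t\|$. For an early step $\|D\|\le C\sigma$, so $\|s_t\|\ge\kappa\|t\|/\sigma$. As $c(x+d)=s_t+O(\|c\|+\|d\|^2)$, (5.6) gives

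$$\|c(x+d)\|-\varepsilon^3\ge(\kappa-C\beta)\|t\|/\sigma>0.$$

Thus every early step violates (2.6).

Suppose the claim is false. Then the iteration reaches a first trial step $d'$ that is not early, and all previous trial steps satisfy (2.4). Let $t',\nu'$ belong to $d'$, and let $d$ be the trial step just before it. Since $\nu'>0$, the step $d'$ lies on the boundary of its trust region. By (3.3) and (5.6),

$$\gamma_1\|t\|\le\|d'\|\le C(\|t'\|+\varepsilon^3)\le C\|t'\|+C\beta\|t\|.$$

By (5.5), it follows that $1+\nu'\le C_3(1+\nu)$ for a constant $C_3\ge1$. Put $\zeta_0=\zeta_1/(2C_3)$. For large $\check\sigma$ we conclude that $\nu/\sigma\in[\zeta_0,\zeta_1]$.

Now $\nu t=-\hat p-\hat Ht$ gives $t/\|t\|=-u+O(\beta+1/\sigma)$. Since $u^Tw_\rho$ has a positive minimum on $[\zeta_0,\zeta_1]$, (5.7) shows that $pred^f<0$ for $d$. This contradiction proves the claim.

By the claim and Lemma 5.2, the iteration either stalls or is of $c$-type. By (3.7), consecutive $c$-type steps from $x_0\in T_\varepsilon$ decrease $\|c\|$ and have total length at most $C\varepsilon^3<\beta\varepsilon$. By induction the iterates remain in $T'_\varepsilon$, which proves the theorem. □

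Call a penalty rule *locally convergent* if all runs from some neighbourhood of $x^*$, with any admissible $v_0^{\max}$, converge to $x^*$.

**Corollary 5.1.** *Let Assumption B hold.*

*(i) Let $\mathcal E(\sigma)$ be the supremum of $\|\lim x_k-x^*\|$ over all runs with $\sigma_k\equiv\sigma$, $x_0\in U$ and any admissible $v_0^{\max}$. For all large $\sigma$,*

$$\mathcal E(\sigma)\asymp\sigma^{-\rho}\quad\text{if }\rho<\infty,\qquad\mathcal E(\sigma)=0\quad\text{if }\rho=\infty.$$

*(ii) Let $\rho<\infty$, $K>0$ and $\alpha\ge0$. The rule $\sigma_k=\max\{\check\sigma,K\chi_k^{-\alpha}\}$ is locally convergent if $\alpha>1/\rho$, and is not if $\alpha<1/\rho$. For $\alpha=1/\rho$, it is locally convergent for large $K$ and is not for small $K$.*

*If $\rho<\infty$ and $w_\rho(0)\ne0$, both statements remain true with $v_0^{\max}$ fixed as in [12].*

*Proof.* For (i), use Theorem 5.1, and Theorem 5.2 with $\varepsilon=\beta\sigma^{-\rho}$.

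In (ii), if $\bar x\ne x^*$, then (5.3) gives $1\le C_1K^{-\rho}\chi(\bar x)^{\alpha\rho-1}$. Since $U$ may be taken arbitrarily small, this proves the positive assertions. In the other cases, for all small $\varepsilon$, the inequality $\chi_k\ge\varepsilon/2$ implies (5.4). Theorem 5.2 then applies to every iteration by induction. □

**Remark 5.1.** Theorem 5.2 does not depend on stopping at a stall. Its proof is unchanged if a zero feasibility step is taken instead.

## 6. The Steering Rule and Examples

Theorem 5.2 uses special starting points. We now show that the same obstruction can be met repeatedly from almost every starting point near a solution. For $x=(z,y)\in R^{n-1}\times R$, consider

$$\min\ \lambda_*y+\tfrac12z^THz+y\,b^Tz+\tfrac12Ny^2\qquad\text{s.t.}\quad y=0. \tag{6.1}$$

Here $H\succ0$, $b\ne0$ and $\lambda_*>0$. We put $G=b^TH^{-1}b$ and assume that $S:=G-N>0$, so the Hessian of $f$ is indefinite. These are open conditions on the data. The solution $x^*=0$ satisfies B2 and has $\rho=1$.

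**Theorem 6.1.** *Fix $\underline\sigma>S$. Apply Algorithm 2.1 to (6.1) with exact Hessians, $v_0^{\max}=1$ and any penalties $\sigma_k\ge\underline\sigma$. Let $x_0$ be sufficiently close to $0$, with $b^Tz_0\ne0$ and $b^Tz_0+Ny_0\ne0$.*

*(i) Either the run stalls at a nonoptimal point, or $x_k\to0$ and there is $k_0\le4$ such that the indices $k_j=k_0+3j$ satisfy*

$$\sigma_{k_j}\ge2^{2^j},\qquad\liminf_{j\to\infty}\sigma_{k_j}\chi_{k_j}\ge2\lambda_*\|b\|.$$

*(ii) Let $\underline\sigma<\lambda_*+1$. The algorithm of [12], with initial penalty at least $\underline\sigma$, least norm feasibility steps and zero stopping tolerance, generates such a run. It does not stall, and*

$$\limsup_{j\to\infty}\sigma_{k_j}\chi_{k_j}\le20\lambda_*\|b\|.$$

*Proof.* Constants may now depend on $\underline\sigma$. For $\sigma>S$ the model $q_k$ is strictly convex. Solving (3.1) with $\nu=0$ gives

$$x+d=y^+\varphi,\qquad\varphi=(-H^{-1}b,1),\qquad y^+=\frac{b^Tz+Ny}{\sigma-S}. \tag{6.2}$$

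Thus $\|d\|\le C\|x\|$. Near $0$, the initial trust regions are inactive and $d^\infty=(0,-y)$. Both models are exact, so (2.5) and (2.7) hold whenever they are tested. We first disregard (2.6) and verify it afterwards.

Note that $f(y\varphi)=\lambda_*y-\frac12Sy^2$. Three kinds of points near $0$ occur.

(a) $x=y\varphi$ with $y>0$. Then $y^+=-Sy/(\sigma-S)<0$, and $pred^f\ge\lambda_*y/2\ge\delta v^\gamma$. The iteration is of $f$-type and leads to a point of kind (b).

(b) $x=y\varphi$ with $y<0$. Then $y^+>0$ and $pred^f<0$. The iteration is of $c$-type and leads to a point of kind (c), with $\xi=-y$.

(c) $x=(\xi H^{-1}b,0)$ with $\xi>0$. Here $f=\frac12G\xi^2$, $\chi=\xi\|b\|$ and $y^+=G\xi/(\sigma-S)>0$. Hence

$$pred^f=\tfrac12y^+\big((\sigma-S)\xi-2\lambda_*+Sy^+\big). \tag{6.3}$$

Unless the run stalls, $pred^f\ge0$. This forces $\sigma\xi\ge2\lambda_*-C\xi$ and $y^+\le C\xi^2$, and the next point is of kind (a).

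Suppose that the run never stalls. If the first iteration is of $f$-type, then $x_1$ is of kind (a) or (b), since $b^Tz_0+Ny_0\ne0$. Otherwise $x_1=(z_0,0)$, and $x_2$ is of kind (a) or (b), since $b^Tz_0\ne0$. A point of kind (c) is thus reached at some $k_0\le4$. From then on the cycle (c), (a), (b) repeats.

Let $\xi_j$ belong to $x_{k_j}$. Then $\xi_0\le C\|x_0\|$ and $\xi_{j+1}\le C_0\xi_j^2$, where we may take $C_0\ge1/\lambda_*$. Therefore

$$C_0\xi_j\le(C_0\xi_0)^{2^j}.$$

For small $x_0$, all iterates stay near $0$ and converge to it, and $\sigma_{k_j}\ge\lambda_*/\xi_j\ge2^{2^j}$. The bound on the lower limit follows from (c).

It remains to check (2.6). Before iteration $k_0$ we have $v_k^{\max}\ge\beta_1^2$ and $|y^+|\le C\|x_0\|$. During cycle $j$ we have $v_k^{\max}\ge\beta_1^{j+2}$ and $|y^+|\le C\xi_j$. So (2.6) always holds when $x_0$ is small, and (i) is proved.

For (ii), the reset values $|\lambda_k|+1$ exceed $\underline\sigma$ near $0$. If $y\ne0$, then $y^+\to0$ as $\sigma\to\infty$, and

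$$q_k(0)-q_k(d)\ge q_k(0)-q_k(d^\infty)=\tfrac12(\sigma-N)y^2.$$

So (2.9) holds after finitely many increases. If $y=0$, the second condition in (2.9) is automatic, and $pred^f\to f(x)>0$ as $\sigma\to\infty$. The rule then selects the first penalty with $pred^f>0$.

Hence there is neither a stall nor a radius reduction, and (i) applies by Remark 2.1. For large $j$, the value $\sigma_{k_j}/10$ was tried and gave $pred^f\le0$. By (6.3), $\sigma_{k_j}\xi_j\le20\lambda_*+10S\xi_j$, which proves (ii). □

**Example 6.1.** Every index occurs. For $1\le r\le m$ and $(z,y)\in R\times R^m$, consider the strictly convex problem

$$\min\ y_1+z^2+\|y\|^2+\sum_{i=1}^{r-1}y_iy_{i+1}+y_rz\qquad\text{s.t.}\quad y=0.$$

Here $M_*=I$, $\lambda_*=e_1$, and $\|w_j(\zeta)\|=(1+\zeta)^{-j}|e_r^TN_*^{j-1}e_1|$. Since $N_*$ is tridiagonal, the last factor is $0$ for $j<r$ and $1$ for $j=r$. So $\rho=r$ and $w_\rho(0)\ne0$. Deleting the term $y_rz$ gives $\rho=\infty$. The possible critical exponents in Corollary 5.1(ii) are therefore exactly $1,\frac12,\dots,\frac1m$.

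**Example 6.2.** The exponent in Corollary 4.1(i) cannot be lowered. Given $1<\alpha<2$ and $K>0$, choose an integer $l\ge2$ with $l\alpha\le2l-\frac32$, and consider

$$\min\ \tfrac12z_1^2+\tfrac1{2l}z_2^{2l}+y(1+z_2)\qquad\text{s.t.}\quad y=0.$$

Start at $(z_1,z_2,y)=(\tau^{(2l-3/2)/\alpha},\tau,0)$ with the exact Hessian and $\sigma=K\chi^{-\alpha}$. As $\tau\downarrow0$, we have $\chi\sim z_1\le\tau^l$ and $1/\sigma\sim\tau^{2l-3/2}/K$. For $\nu=0$, the matrix $\hat H$ acts on $(z_1,z_2)$ as

$$\operatorname{diag}\big(1,\ (2l-1)\tau^{2l-2}-1/\sigma\big)\succ0.$$

So the trial step is interior, with $d_1=-z_1$, $d_2\sim-\tau/(2l-1)$ and $d_3=-d_2/\sigma\asymp\tau^{2l-1/2}$. Consequently

$$pred^f=-(1+\tau)d_3+O(\tau^{2l})<0.$$

The algorithm stalls at a nonstationary point, although Assumption A holds with $\Omega$ and $M_B$ independent of $\tau$.

**Example 6.3.** Problem (1.1) is (6.1) with $H=2$, $b=\lambda_*=1$, $N=0$ and $S=\frac12$. We take $x_0=(0.1,0)$, the parameter values of [12], initial radius 1 at every iteration and zero tolerance. Table 6.1 lists the feasible iterates, evaluated from (6.2) and (6.3).

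Table 6.1: The penalty rule of [12] on problem (1.1).

| $k$ | $\chi_k$ | $\sigma_k$ | $\sigma_k\chi_k$ |
|---|---|---|---|
| 0 | 2.00e-01 | 1.00e+02 | 20.0 |
| 3 | 3.35e-04 | 2.00e+04 | 6.7 |
| 6 | 2.79e-09 | 2.00e+09 | 5.6 |
| 9 | 2.33e-19 | 2.00e+19 | 4.7 |
| 12 | 1.94e-39 | 2.00e+39 | 3.9 |

The products lie between the asymptotic bounds 2 and 20 of Theorem 6.1. At all other iterations the penalty is close to 2, so the final penalty of a run need not reveal the growth.
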